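\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{propo}{Proposition}[section]
\newtheorem{thm}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{remark}[propo]{Remark}
\def\reals{\mathbb R}\def\E{\mathbb E}\def\prob{\mathbb P}
\def\eps{\varepsilon}\def\sT{{\mathsf T}}\def\normal{{\mathsf N}}
\def\SR{\mathsf{SR}}\def\AR{\mathsf{AR}}\def\WR{\mathsf{WR}}\def\CR{\mathsf{CR}}
\def\cH{\mathcal H}\def\cT{\mathcal T}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Worst-Case Robust Estimators\\ for Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reconstruction methods for inverse problems can be sensitive to small worst-case perturbations of the measurements. Even for Gaussian signals, the most robust estimator has been known only for denoising, and only within a class of linear maps. Krainovic, Soltanolkotabi and Heckel (2023) conjectured a formula for the most robust linear estimator in high dimension under a general forward operator. We prove their conjecture, and show that their estimator is asymptotically optimal among all measurable estimators. The proof compares the norm-bounded adversary with a 2-Wasserstein adversary, whose game can be solved by duality. A stopped Brownian motion turns the optimal Wasserstein attack into a norm-bounded one. This determines the optimal adversarial risk of every Gaussian inverse problem up to a factor smaller than two, and up to a factor tending to one in high dimension. We then find the high-dimensional Pareto front between standard and adversarial risk over all estimators. It is attained by switching between two linear maps according to one quadratic test. Linear estimators do not attain it in general: at optimal robustness, their standard risk can be larger by an arbitrarily large factor.
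\end{abstract}

\section{Introduction}
Denoising, deconvolution, tomography and state estimation all ask for a signal $x$ to be recovered from noisy linear measurements $y=Ax+z$. Learned reconstruction maps perform very well on such tasks, but a small and carefully chosen change of $y$ can degrade their output much more than random noise of the same size \cite{ARP20,GMM22}. This has led to the study of the \emph{adversarial risk}, the expected squared error after the worst perturbation of $y$ with Euclidean norm at most $\eps$.

Without an adversary, the Gaussian version of the problem is solved by the Wiener filter. Its adversarial counterpart is much less understood. Krainovic, Soltanolkotabi and Heckel \cite{KSH23} found the asymptotically best symmetric linear map for denoising a Gaussian signal in a subspace. For general $A$ the worst perturbation has no closed form, and they left the optimal linear estimator as a conjecture \cite[Conjecture 1]{KSH23}. Zhang, Lee, Hassani and Matni \cite{ZLHM21} bounded the gap between the adversarial and standard risks of linear estimators. In their low-dimensional experiments, neural networks did not improve on the linear tradeoff curve. These works leave the following questions open.
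\begin{quote}
\emph{Which estimator is most robust in a Gaussian linear inverse problem? Can a nonlinear estimator be more robust than all linear ones, or reach the same robustness with better accuracy?}
\end{quote}

Our starting point is the approach of Mehrabi, Javanmard, Rossi, Rao and Mai \cite{MJR21} to regression and classification. They let the adversary move the data distribution in a 2-Wasserstein ball, use duality to reduce the adversarial risk to an explicit minimization over one multiplier, and trace the Pareto front through weighted sums of the two risks. The formula conjectured in \cite{KSH23} turns out to be the exact solution of a Wasserstein problem of this kind. The main task is then to show that a norm-bounded adversary is nearly as strong as a Wasserstein adversary, in the sense that it can force nearly the same minimax risk on an arbitrary estimator.

\medskip
\noindent{\bf Contributions.}
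\begin{itemize}
\item For every jointly Gaussian pair $(x,y)$, we give an explicit number $R_*$ and an explicit linear estimator with adversarial risk at most $R_*$. We prove that no estimator has adversarial risk below $\kappa R_*$, where $\kappa>1/2$ always and $\kappa\to1$ in high dimension (Theorem~\ref{thm:main}).
\item We prove the conjecture of \cite{KSH23} with finite-dimensional error bounds. The conjectured estimator is asymptotically optimal among all estimators. With measurement noise and proportional dimensions, every nearly optimal linear estimator is close to it in normalized Frobenius norm (Theorem~\ref{thm:conj}). We also justify the exchange of expectation and minimization from which the conjecture was derived (Proposition~\ref{pro:exchange}).
\item We characterize the high-dimensional Pareto front over all estimators (Theorem~\ref{thm:pareto}). It is governed by attacks that leave the law of the measurements unchanged. Already for denoising, a tradeoff remains, but the cost of optimal robustness is strictly smaller than for linear estimators (Corollary~\ref{cor:denoise}).
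\end{itemize}

\subsection{Further related work}
Duality for Wasserstein balls is developed in \cite{GK16,BM19}. Linear estimators and Gaussian laws are known to form saddle points in Wasserstein robust mean square estimation \cite{SNKM18,NSKM23}. The semidefinite program \eqref{eq:sdp} below and its spectral solution appear in Gaussian Bayesian persuasion \cite{Tam18,SB19}. Certifying a Tikhonov estimator by a pointwise quadratic inequality is classical in optimal recovery and $H^\infty$ filtering \cite{MM79,HSK99}. Proposition~\ref{pro:W} combines these ideas, and we regard it as preparatory. Recent work on Wasserstein robustness for inverse problems includes \cite{MMBC26}.

For norm-bounded attacks, \cite{JSH20} derives the exact tradeoff among linear predictors of a scalar response. A Gaussian prior with bounded deterministic noise is the average-worst setting of information-based complexity \cite{Pla96}, where near-optimality of linear algorithms has also been studied. We are not aware of a sharp lower bound over all estimators for general operators in that literature. Lower bounds obtained by moving two data points to a common location are used for classification in \cite{BCM19,PJ20}. Attacks constrained to evade statistical detection come from the security of control systems \cite{BPG17,GSJS17}. Here no such constraint is imposed on the adversary. It emerges from the requirement that the estimator be accurate on clean data.

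\section{Problem formulation}
Let $x\in\reals^n$ and $y\in\reals^m$ be centered and jointly Gaussian. We write
\[
x=Bg,\qquad y=Cg,\qquad g\sim\normal(0,I_N),\qquad \Sigma_x=BB^\sT,\quad \Sigma_y=CC^\sT .
\]
This covers $y=Ax+z$ with arbitrary $A$ and arbitrary signal and noise covariances. An estimator is a Borel map $f:\reals^m\to\reals^n$, and a matrix $H$ is identified with the map $u\mapsto Hu$. The standard risk is $\SR(f)=\E\|f(y)-x\|^2$.

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The positive part of a symmetric matrix $K$ is $K^+$, and its pseudoinverse is $K^\dagger$.

\subsection{Adversarial setting}
Fix a budget $\eps>0$.

\smallskip\noindent{\bf Norm-bounded perturbations.} The risk we want to minimize is
\[
\AR(f)=\E\Big[\sup_{\|e\|\le\eps}\|f(y+e)-x\|^2\Big].
\]
The supremum is universally measurable, so the expectation is well defined.

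\smallskip\noindent{\bf Distribution shift.} As in \cite{MJR21}, consider a 2-Wasserstein adversary who may move the input of the estimator but not its target. It chooses any random vector $u$, jointly distributed with $g$:
\[
\WR(f)=\sup\big\{\E\|f(u)-x\|^2:\ \E\|u-y\|^2\le\eps^2\big\}.
\]

\smallskip\noindent{\bf Covert distribution shift.} This adversary must also preserve the law of the measurements:
\[
\CR(f)=\sup\big\{\E\|f(u)-x\|^2:\ \E\|u-y\|^2\le\eps^2,\ u\sim\normal(0,\Sigma_y)\big\}.
\]
The risks $\WR$ and $\CR$ serve as tools for studying $\AR$. We use Wasserstein duality in the following elementary form. If $\gamma\ge0$ and a function $\phi$ satisfy
\begin{equation}\label{eq:weak}
\|f(u)-Bg\|^2\le\gamma\|u-Cg\|^2+\phi(g)\qquad\text{for all }u,g,
\end{equation}
then both $\AR(f)$ and $\WR(f)$ are at most $\gamma\eps^2+\E\phi(g)$.

\subsection{Background on the conjecture}\label{sec:conj}
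In the subspace model of \cite{KSH23}, $U\in\reals^{n\times d}$ has orthonormal columns and
\[
x=Uc,\quad y=Ax+z,\quad c\sim\normal(0,sI_d),\quad z\sim\normal(0,\nu I_m),\qquad s=\frac{\sigma_c^2}{d}>0,\quad\nu=\frac{\sigma_z^2}{m},
\]
with $c$ and $z$ independent. Let $AU=W\diag(\lambda_i)V^\sT$ be a thin singular value decomposition, and put $\lambda_i=0$ for $m<i\le d$. For $\gamma\ge0$ let
\[
t_i=\frac{s+\gamma(s\lambda_i^2+\nu)}2,\qquad \rho_i=\sqrt{t_i^2-\gamma s^2\lambda_i^2}.
\]
In this notation, Conjecture 1 of \cite{KSH23} states that, as $d\to\infty$, the linear estimator minimizing $\AR$ is
\begin{equation}\label{eq:KSH}
H_{\rm conj}=UV\diag(\sigma_i)W^\sT,\qquad \sigma_i=\frac{t_i-\rho_i}{s\lambda_i}\quad(\sigma_i=0\text{ if }\lambda_i=0),
\end{equation}
where $\gamma$ solves
\begin{equation}\label{eq:KSHdual}
\min_{\gamma\ge0}\ \gamma\eps^2+\sum_{i=1}^d(s-t_i+\rho_i).
\end{equation}
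It was derived from the identity
\begin{equation}\label{eq:inner}
\AR(H)=\E\Big[\inf_{\gamma>\|H\|^2}\ \gamma\eps^2+r^\sT(I-HH^\sT/\gamma)^{-1}r\Big],\qquad r=Hy-x,
\end{equation}
by postulating that the expectation and the infimum can be exchanged for large $d$.

\section{Main results}
\subsection{General Gaussian inverse problems}
Define
\begin{equation}\label{eq:R}
K_\gamma=B^\sT B-\gamma C^\sT C,\qquad R_*=\min_{\gamma\ge0}\big\{\gamma\eps^2+\tr K_\gamma^+\big\}.
\end{equation}
The minimum is attained, since the objective is continuous and at least $\gamma\eps^2$. Taking $\gamma=0$ shows that $R_*\le\tr\Sigma_x$. Fix any minimizer $\gamma_*$, write $K=K_{\gamma_*}$, and set
\begin{equation}\label{eq:H}
H_*=\gamma_*B\,(\gamma_*C^\sT C+K^+)^\dagger C^\sT .
\end{equation}
This is a Tikhonov estimator with penalty matrix $K^+$. It solves the Wasserstein problem.

\begin{propo}\label{pro:W}
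For all $u\in\reals^m$ and $g\in\reals^N$,
\begin{equation}\label{eq:cert}
\|H_*u-Bg\|^2\le\gamma_*\|u-Cg\|^2+g^\sT K^+g .
\end{equation}
Moreover, $\min_f\WR(f)=\WR(H_*)=R_*$, and
\begin{equation}\label{eq:sdp}
R_*=\max\big\{\tr(BMB^\sT):\ 0\preceq M\preceq I,\ \tr(CMC^\sT)\le\eps^2\big\}.
\end{equation}
Every maximizer $M$ satisfies $K^+(I-M)^{1/2}=0$ and $(H_*C-B)(I-M)^{1/2}=0$.
\end{propo}
We include a short proof in Section~\ref{pf:W}. The next theorem transfers this solution to the norm-bounded adversary.

\begin{thm}\label{thm:main}
Let
\[
\kappa=\max\Big\{1-\sqrt{\tfrac{2}{\pi \mathrm e}},\ \ 1-\sqrt{\tfrac{\|\Sigma_y\|}{2\eps^2}}\Big\}>0.516 .
\]
Then, with the infimum taken over all estimators,
\begin{equation}\label{eq:sandwich}
\kappa R_*\le\inf_f\AR(f)\le\AR(H_*)\le R_* .
\end{equation}
In addition, for every matrix $H$ and every maximizer $M$ of \eqref{eq:sdp},
\begin{equation}\label{eq:stab}
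\AR(H)\ge\kappa R_*+\big\|(H-H_*)C(I-M)^{1/2}\big\|_F^2 .
\end{equation}
\end{thm}
Thus $H_*$ is within a factor $1.94$ of optimal for every dimension, covariance and budget. It is asymptotically optimal whenever $\|\Sigma_y\|/\eps^2\to0$. This holds when the energy of the measurements is spread over many directions and the attack has a fixed fraction of that energy.

The proof is in Section~\ref{pf:main}. The optimal Wasserstein attack erases a Gaussian component of $y$, and respects the budget only on average. We erase that component gradually along a Brownian path and stop when the budget is exhausted. The erased part is still symmetric given everything the estimator sees, and Wald's identity gives its energy.

\begin{remark}
The upper bound in \eqref{eq:sandwich} uses only $\E[gg^\sT]=I$. It therefore holds for non-Gaussian data with the same second moments. The lower bound does use Gaussianity.
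\end{remark}

\subsection{Signals in a subspace}
\begin{thm}\label{thm:conj}
Consider the model of Section~\ref{sec:conj}. The value of \eqref{eq:KSHdual} is $R_*$. Let $H_{\rm conj}$ be defined by any solution of \eqref{eq:KSHdual}, and put
\[
\Delta=\frac1{\sqrt2\,\eps}\Big(\frac{\sigma_c^2\|AU\|^2}{d}+\frac{\sigma_z^2}{m}\Big)^{1/2}.
\]
\begin{itemize}
\item[(i)] Every estimator $f$ satisfies $\AR(f)\ge(1-\Delta)R_*$, while $\AR(H_{\rm conj})\le R_*$.
\item[(ii)] Every matrix $H$ satisfies
\[
\frac{\sigma_z^2}{m}\|H-H_{\rm conj}\|_F^2\le\AR(H)-\AR(H_{\rm conj})+\sigma_c^2\Delta .
\]
\end{itemize}
\end{thm}
The proof is in Section~\ref{pf:conj}. To recover the conjecture, fix $\eps,\sigma_c,\sigma_z$ and let $d,m\to\infty$ with $\|AU\|$ bounded. By (i), the adversarial risk of $H_{\rm conj}$ is within a factor $1+O(d^{-1/2}+m^{-1/2})$ of the best possible, whether or not competitors are required to be linear. No limiting spectrum or lower bound on the singular values is needed. If also $\sigma_z>0$ and $m=O(d)$, then (ii) shows that an exact linear minimizer $\widehat H$ obeys
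\[
d^{-1}\|\widehat H-H_{\rm conj}\|_F^2=O(d^{-1/2}+m^{-1/2}).
\]
The conjecture does not name a mode of convergence. These two, in risk and in mean square of the coefficients, are the senses in which we establish it.

The exchange postulated in \cite{KSH23} is also valid, and not only near the optimum.

\begin{propo}\label{pro:exchange}
For any centered jointly Gaussian $(x,y)$ and any matrix $H$, let $\Sigma_r$ be the covariance of $r=Hy-x$. Then
\begin{equation}\label{eq:outer}
\WR(H)=\inf_{\gamma>\|H\|^2}\ \gamma\eps^2+\E\big[r^\sT(I-HH^\sT/\gamma)^{-1}r\big],
\end{equation}
and $0\le\WR(H)-\AR(H)\le4\,\WR(H)^{3/4}\|\Sigma_r\|^{1/4}$.
\end{propo}
In the limit above, $\|\Sigma_r\|=O(1/d+1/m)$ uniformly over $H$ of bounded operator norm, so \eqref{eq:inner} and \eqref{eq:outer} agree asymptotically. See Section~\ref{pf:exchange} for the proof.

\subsection{Tradeoff between standard and adversarial risk}
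In this subsection $\Sigma_y$ is invertible, as it is under any nondegenerate measurement noise. The covert risk of a linear estimator again reduces to a problem in one multiplier.

\begin{propo}\label{pro:CR}
For every matrix $H$,
\begin{equation}\label{eq:CR}
\CR(H)=\tr\Sigma_x+\tr(H\Sigma_yH^\sT)+\min_{\gamma\ge0}\Big\{\gamma(\eps^2-2\tr\Sigma_y)+2\big\|\Sigma_y^{1/2}(\gamma C-H^\sT B)\big\|_*\Big\}.
\end{equation}
Every minimizer satisfies $\gamma\eps^2\le\CR(H)$, and $\CR$ is convex in $H$.
\end{propo}
This is proved in Section~\ref{pf:CR}.

\medskip\noindent{\bf Pareto optimal curve.} Let $\cH=\{H:H\Sigma_yH^\sT\preceq\Sigma_x\}$. This set is convex and compact, and it contains the Wiener filter.

\begin{thm}\label{thm:pareto}
Suppose that $\tr\Sigma_x,\tr\Sigma_y\le L$ and $\omega:=\max\{\|\Sigma_x\|,\|\Sigma_y\|\}\le1$. There is a constant $c_0$, depending only on $L$ and $\eps$, such that the following hold.
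\begin{itemize}
\item[(i)] For every estimator $f$ there is $H\in\cH$ with
\[
\SR(f)\ge\SR(H)-c_0\omega^{1/3},\qquad\AR(f)\ge\max\{R_*,\CR(H)\}-c_0\omega^{1/3}.
\]
\item[(ii)] For every $H\in\cH$ there are a quadratic form $a$ and a threshold $a_0$ such that
\begin{equation}\label{eq:switch}
f(u)=\begin{cases}Hu&\text{if }a(u)\le a_0,\\ H_*u&\text{otherwise}\end{cases}
\end{equation}
satisfies
\[
\SR(f)\le\SR(H)+c_0\omega^{1/3},\qquad\AR(f)\le\max\{R_*,\CR(H)\}+c_0\omega^{1/3}.
\]
\end{itemize}
\end{thm}
Up to an error $O(\omega^{1/3})$ in each coordinate, the Pareto front of all estimators is therefore that of the set
\[
\big\{\big(\SR(H),\ \max\{R_*,\CR(H)\}\big):\ H\in\cH\big\},
\]
which can be computed by convex optimization. Against \eqref{eq:switch}, an attack that passes the test is no more harmful than a covert one, and an attack that fails it is answered by the most robust estimator. The proof is in Section~\ref{pf:pareto}. We do not claim that the error exponents in this paper are optimal.

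The following corollary computes the accuracy that must be given up for optimal robustness in denoising.

\begin{coro}\label{cor:denoise}
Let $y=x\cos\alpha+z\sin\alpha$, where $x,z\sim\normal(0,I_d/d)$ are independent. Fix $\alpha\in(0,\pi/2)$ and $0<\eps<\cos\alpha$, and put
\[
\beta_0=\arcsin\eps,\quad\beta=2\arcsin(\eps/2),\quad h_1=\cos(\alpha+\beta)+\sqrt{\sin^2(\alpha+\beta_0)-\sin^2(\alpha+\beta)} .
\]
Then $R_*=\sin^2(\alpha+\beta_0)$. Among sequences of estimators with $\AR\to R_*$ as $d\to\infty$, the smallest limiting standard risk is $S_{\rm all}=\sin^2\alpha+(\cos\alpha-h_1)^2$. Among such sequences of linear estimators it is $S_{\rm lin}=\sin^2\alpha/(1-\eps^2)$. Moreover,
\[
\min_f\SR(f)=\sin^2\alpha<S_{\rm all}<S_{\rm lin}.
\]
As $\eps\uparrow\cos\alpha$, we have $S_{\rm lin}\to1$, whereas the limit of $S_{\rm all}$ is at most $4\sin^2\alpha$.
\end{coro}
The value $S_{\rm lin}$ agrees, after rescaling, with the tradeoff computed in \cite{KSH23}. Taking $\alpha$ small and $\eps$ close to $\cos\alpha$ makes $S_{\rm lin}/S_{\rm all}$ arbitrarily large. The agreement between linear and nonlinear tradeoff curves seen in the experiments of \cite{ZLHM21} thus does not extend to high-dimensional Gaussian inverse problems. The corollary is proved in Section~\ref{pf:denoise}.

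\begin{thebibliography}{MMBC26}\small
\bibitem[ARP+20]{ARP20} V. Antun, F. Renna, C. Poon, B. Adcock and A. C. Hansen. On instabilities of deep learning in image reconstruction and the potential costs of AI. \emph{PNAS}, 2020.
\bibitem[BCM19]{BCM19} A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem[BM19]{BM19} J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 2019.
\bibitem[BPG17]{BPG17} C.-Z. Bai, F. Pasqualetti and V. Gupta. Data-injection attacks in stochastic control systems: detectability and performance tradeoffs. \emph{Automatica}, 2017.
\bibitem[GK16]{GK16} R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. arXiv:1604.02199, 2016.
\bibitem[GMM22]{GMM22} M. Genzel, J. Macdonald and M. M\"arz. Solving inverse problems with deep neural networks: robustness included? \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2022.
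\bibitem[GSJS17]{GSJS17} Z. Guo, D. Shi, K. H. Johansson and L. Shi. Optimal linear cyber-attack on remote state estimation. \emph{IEEE Trans. Control Netw. Syst.}, 2017.
\bibitem[HSK99]{HSK99} B. Hassibi, A. H. Sayed and T. Kailath. \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
\bibitem[JSH20]{JSH20} A. Javanmard, M. Soltanolkotabi and H. Hassani. Precise tradeoffs in adversarial training for linear regression. \emph{COLT}, 2020.
\bibitem[KSH23]{KSH23} A. Krainovic, M. Soltanolkotabi and R. Heckel. Learning provably robust estimators for inverse problems via jittering. \emph{NeurIPS}, 2023. arXiv:2307.12822.
\bibitem[MJR+21]{MJR21} M. Mehrabi, A. Javanmard, R. A. Rossi, A. Rao and T. Mai. Fundamental tradeoffs in distributionally adversarial training. arXiv:2101.06309, 2021.
\bibitem[MM79]{MM79} A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. \emph{SIAM J. Numer. Anal.}, 1979.
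\bibitem[MMBC26]{MMBC26} F. van Maarschalkerwaart, S. Mukherjee, C. Brune and M. Carioni. A distributionally robust framework for learned reconstructions in inverse problems. arXiv:2606.30230, 2026.
\bibitem[NSKM23]{NSKM23} V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn and P. Mohajerin Esfahani. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. \emph{Math. Oper. Res.}, 2023.
\bibitem[OP82]{OP82} I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.}, 1982.
\bibitem[PJ20]{PJ20} M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. \emph{ICML}, 2020.
\bibitem[Pla96]{Pla96} L. Plaskota. \emph{Noisy Information and Computational Complexity}. Cambridge University Press, 1996.
\bibitem[SB19]{SB19} M. O. Sayin and T. Ba\c{s}ar. Deception-as-defense framework for cyber-physical systems. arXiv:1902.01364, 2019.
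\bibitem[SNKM18]{SNKM18} S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn and P. Mohajerin Esfahani. Wasserstein distributionally robust Kalman filtering. \emph{NeurIPS}, 2018.
\bibitem[Tam18]{Tam18} W. Tamura. Bayesian persuasion with quadratic preferences. Working paper, 2018.
\bibitem[ZLHM21]{ZLHM21} T. Zhang, B. D. Lee, H. Hassani and N. Matni. Adversarial tradeoffs in robust state estimation. arXiv:2111.08864, 2021.
\end{thebibliography}

\section{Proof of theorems and technical lemmas}
We use three standard facts repeatedly. For symmetric $Q$, $\Var(g^\sT Qg)=2\tr Q^2$. An $\ell$-Lipschitz function of $g$ has variance at most $\ell^2$ (the Gaussian Poincar\'e inequality). Infimum and supremum can be exchanged for a continuous convex-concave function on a product of convex sets, one of which is compact (the minimax theorem).

\subsection{Proof of Proposition~\ref{pro:W}}\label{pf:W}
Let $S=\gamma_*C^\sT C+K^+$. Since $K^+\succeq K$, we have $S\succeq B^\sT B$. For fixed $u$, the right side of \eqref{eq:cert} is a nonnegative quadratic function $q(g)$ with Hessian $2S$. It is minimized at $\hat g=\gamma_*S^\dagger C^\sT u$, because $\gamma_*C^\sT u$ lies in the range of $S$. Hence
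\[
q(g)=q(\hat g)+(g-\hat g)^\sT S(g-\hat g)\ge\|B\hat g-Bg\|^2=\|H_*u-Bg\|^2 .
\]
This proves \eqref{eq:cert}. By \eqref{eq:weak}, both $\WR(H_*)$ and $\AR(H_*)$ are at most $R_*$.

We have $\tr K_\gamma^+=\max_{0\preceq M\preceq I}\tr(K_\gamma M)$. Substituting this in \eqref{eq:R} and applying the minimax theorem gives \eqref{eq:sdp}. For a maximizer $M$,
\[
R_*=\tr(BMB^\sT)\le\gamma_*\eps^2+\tr(KM)\le\gamma_*\eps^2+\tr(K^+M)\le\gamma_*\eps^2+\tr K^+=R_* .
\]
Thus $\tr(K^+(I-M))=0$, and so $K^+(I-M)^{1/2}=0$. Inequality \eqref{eq:cert} with $u=Cg$ shows that $H_*C-B$ vanishes on the kernel of $K^+$. Therefore $(H_*C-B)(I-M)^{1/2}=0$.

Finally, write $g=M^{1/2}g''+(I-M)^{1/2}g'$ with $g',g''$ independent standard Gaussian vectors, and take $u=C(I-M)^{1/2}g'$. Then $\E\|u-y\|^2=\tr(CMC^\sT)\le\eps^2$. Conditioning on $g'$ gives $\E\|f(u)-x\|^2\ge\tr(BMB^\sT)=R_*$ for every $f$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
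The upper bound was shown in Section~\ref{pf:W}. Fix a maximizer $M$ of \eqref{eq:sdp}.

\smallskip\noindent{\bf The attack.} Let $(\xi_t)$ be a standard Brownian motion in $\reals^N$, and let $g'\sim\normal(0,I_N)$ be independent of it. Realize $g$ as $M^{1/2}\xi_1+(I-M)^{1/2}g'$, and define
\[
\tau=\min\big\{1,\ \inf\{t:\|CM^{1/2}\xi_t\|\ge\eps\}\big\},\qquad v=M^{1/2}\xi_\tau,\qquad w=g-v .
\]
By continuity of the paths, the perturbation $e=-Cv$ has norm at most $\eps$. It turns $y$ into $Cw$.

The process $\tilde\xi_t=\xi_t-2\xi_{\min(t,\tau)}$ is the negative of $\xi$ reflected at the stopping time $\tau$. By the reflection principle it is a Brownian motion. It equals $-\xi$ up to time $\tau$, so it has the same stopping time, and it has the same increments as $\xi$ afterwards. Replacing $\xi$ by $\tilde\xi$ therefore shows that $(v,w)$ and $(-v,w)$ have the same law. By the parallelogram identity, every estimator satisfies
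\begin{equation}\label{eq:split}
\AR(f)\ge\E\|f(Cw)-Bw-Bv\|^2=\E\|f(Cw)-Bw\|^2+\E\|Bv\|^2 .
\end{equation}
For any matrix $D$, the process $\|D\xi_t\|^2-t\|D\|_F^2$ is a martingale. Put $b=\tr(CMC^\sT)\le\eps^2$. Optional stopping at the bounded time $\tau$ gives
\begin{equation}\label{eq:wald}
\E\|Bv\|^2=R_*\,\E\tau,\qquad\E\|Cv\|^2=b\,\E\tau .
\end{equation}

\smallskip\noindent{\bf The expected stopping time.} We show that $\E\tau\ge\kappa$. If $b=0$ then $\tau=1$, so assume $b>0$. The variable $Q=\|CM^{1/2}\xi_1\|^2/b$ has the law of $\sum_jp_jZ_j^2$, where the $Z_j$ are independent standard normals, $\sum_jp_j=1$ and $0\le p_j\le\|\Sigma_y\|/b$. Write $\eps^2/b=1+\mu$ with $\mu\ge0$. If $\tau<1$ then $\|Cv\|^2=\eps^2$, and if $\tau=1$ then $\|Cv\|^2=bQ$. By \eqref{eq:wald},
\[
\E\tau\ge\E\min\{1+\mu,Q\}.
\]
Concavity of $\min\{1,\cdot\}$ gives the first bound,
\[
\E\tau\ge\sum_jp_j\,\E\min\{1,Z_j^2\}=1-\sqrt{2/(\pi\mathrm e)} .
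\]
For the second, let $\varrho=\|\Sigma_y\|/\eps^2$. We may assume $\varrho\le2$, as the bound is otherwise negative. Then $\Var Q\le2\max_jp_j\le2\varrho(1+\mu)$, and hence $\Var Q+\mu^2\le(\mu+\sqrt{2\varrho})^2$. Since $\E Q=1$,
\[
1-\E\min\{1+\mu,Q\}=\frac{\E|Q-1-\mu|-\mu}{2}\le\frac{\sqrt{\Var Q+\mu^2}-\mu}{2}\le\sqrt{\varrho/2}.
\]
So $\E\tau\ge\kappa$, and \eqref{eq:sandwich} follows from \eqref{eq:split} and \eqref{eq:wald}.

\smallskip\noindent{\bf Linear estimators.} We have $w=M^{1/2}(\xi_1-\xi_\tau)+(I-M)^{1/2}g'$, where the second summand is centered and independent of the first. By Proposition~\ref{pro:W},
\[
\E\|(HC-B)w\|^2\ge\|(HC-B)(I-M)^{1/2}\|_F^2=\|(H-H_*)C(I-M)^{1/2}\|_F^2 .
\]
Inserting this in \eqref{eq:split} proves \eqref{eq:stab}. \qed

\subsection{Proof of Theorem~\ref{thm:conj}}\label{pf:conj}
Express $c$, $z$ and $y$ in full singular bases of $AU$, and let $g$ consist of the standardized coordinates of $c$ and $z$. The model splits into independent blocks. For $i\le\min(d,m)$, the block has $x_i=b_i^\sT g_i$ and $y_i=c_i^\sT g_i$, where $g_i\in\reals^2$ and
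\[
b_i=(\sqrt s,0)^\sT,\qquad c_i=(\lambda_i\sqrt s,\sqrt\nu)^\sT .
\]
If $m>d$, there are also coordinates of pure noise, on which $K_\gamma=-\gamma\nu$. If $m<d$, there are unobserved signal coordinates, on which $K_\gamma=s$. The matrix \eqref{eq:H} respects this decomposition and is zero on the extra coordinates.

\smallskip\noindent{\bf The multiplier.} The block $b_ib_i^\sT-\gamma c_ic_i^\sT$ of $K_\gamma$ has trace $2(s-t_i)$ and determinant $-\gamma s\nu$. Its eigenvalues are $k_\pm=s-t_i\pm\rho_i$, with $k_-\le0\le k_+$. Also, $s-t_i+\rho_i=s$ when $\lambda_i=0$, which accounts for the unobserved coordinates. The objectives in \eqref{eq:KSHdual} and \eqref{eq:R} are thus identical. We take $\gamma=\gamma_*$ to be the solution that defines $H_{\rm conj}$.

\smallskip\noindent{\bf The estimator.} Let $h_i$ be the coefficient of $H_*$ on block $i$. If $\gamma=0$, then $h_i=0=\sigma_i$. If $\gamma>0$ and $\nu=0$, then \eqref{eq:H} and \eqref{eq:KSH} both give $\min\{\gamma\lambda_i,1/\lambda_i\}$, read as $0$ when $\lambda_i=0$.

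Now let $\gamma,\nu>0$, so that $k_-<0<k_+$. Let $\zeta$ be a unit eigenvector for $k_-$, and put $\chi=c_i^\sT\zeta$. The eigenvector equations are
\begin{equation}\label{eq:eig}
(s+|k_-|)\,\zeta_1=\gamma\lambda_i\sqrt s\,\chi,\qquad|k_-|\,\zeta_2=\gamma\sqrt\nu\,\chi .
\end{equation}
In particular $\chi\ne0$, and we choose the sign of $\zeta$ so that $\chi>0$. Since $H_*C-B$ vanishes on the kernel of $K^+$, we have $h_i\chi=\sqrt s\,\zeta_1$. As $s+|k_-|=t_i+\rho_i$ and $t_i^2-\rho_i^2=\gamma s^2\lambda_i^2$,
\[
h_i=\frac{\gamma s\lambda_i}{t_i+\rho_i}=\sigma_i .
\]
Hence $H_*=H_{\rm conj}$ in all cases. Since $\|\Sigma_y\|=s\|AU\|^2+\nu$, we have $\kappa\ge1-\Delta$, and (i) follows from Theorem~\ref{thm:main}.

\smallskip\noindent{\bf Part (ii).} It suffices to find a maximizer of \eqref{eq:sdp} with $C(I-M)C^\sT\succeq\nu I$. Indeed, \eqref{eq:stab} and $\AR(H_*)\le R_*\le\sigma_c^2$ then give
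\[
\nu\|H-H_*\|_F^2\le\AR(H)-(1-\Delta)R_*\le\AR(H)-\AR(H_*)+\sigma_c^2\Delta .
\]
Any maximizer works if $\nu=0$, so let $\nu>0$.

Suppose $\gamma=0$. The relation $K^+(I-M)=0$ says that $M$ acts as the identity on the signal coordinates of $g$. Thus $M\succeq P$, where $P$ is the projection onto those coordinates. Then $P$ is also feasible and optimal, and $C(I-P)C^\sT=\nu I$.

Suppose $\gamma>0$. Then $K$ is invertible, and the equality $\tr(KM)=\tr K^+$ from Section~\ref{pf:W} forces $M$ to be the projection onto the positive eigenspace of $K$. So $C(I-M)C^\sT$ is diagonal, with entry $\nu$ on pure noise coordinates and entry $\chi^2$ on block $i$. By \eqref{eq:eig}, $\zeta_1\ge0$, $\zeta_2>0$ and $\lambda_i\sqrt s\ge\sqrt\nu\,\zeta_1/\zeta_2$. Consequently
\[
\chi=\lambda_i\sqrt s\,\zeta_1+\sqrt\nu\,\zeta_2\ge\sqrt\nu\,(\zeta_1^2+\zeta_2^2)/\zeta_2\ge\sqrt\nu ,
\]
as required. \qed

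\subsection{Proof of Proposition~\ref{pro:exchange}}\label{pf:exchange}
The case $H=0$ is immediate. Let $H\neq0$, and denote the right side of \eqref{eq:outer} by $\Psi$. Note that $\Psi\ge\|H\|^2\eps^2$. For $\gamma>\|H\|^2$, put $J_\gamma=(\gamma I-H^\sT H)^{-1}H^\sT$. Completing the square,
\begin{equation}\label{eq:square}
\|r+He\|^2=\gamma\|e\|^2+r^\sT(I-HH^\sT/\gamma)^{-1}r-(e-J_\gamma r)^\sT(\gamma I-H^\sT H)(e-J_\gamma r).
\end{equation}
By \eqref{eq:weak}, both $\AR(H)$ and $\WR(H)$ are at most $\Psi$.

Fix $\delta\in(0,1)$ and let $\gamma_1=(1+\delta)\|H\|^2$. If $\E\|J_{\gamma_1}r\|^2\ge\eps^2$, choose $\gamma\ge\gamma_1$ with $\E\|J_\gamma r\|^2=\eps^2$ and set $t=0$. Otherwise set $\gamma=\gamma_1$ and $t^2=\eps^2-\E\|J_\gamma r\|^2$. Let $e=J_\gamma r+te_1$, where $e_1$ is a top unit right singular vector of $H$. Then $\E\|e\|^2=\eps^2$, and \eqref{eq:square} gives
\[
\E\|r+He\|^2\ge\Psi-\delta\|H\|^2t^2\ge(1-\delta)\Psi .
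\]
Since $\delta$ is arbitrary, $\WR(H)=\Psi$.

We have $\|J_\gamma\|\le1/(\delta\|H\|)$ and $\E\|e\|\le\eps$. Let $\bar e$ be the projection of $e$ onto the ball of radius $\eps$. By the Poincar\'e inequality,
\[
\E\|H(e-\bar e)\|^2\le\|H\|^2\,\E(\|e\|-\eps)_+^2\le\|H\|^2\Var\|e\|\le\|\Sigma_r\|/\delta^2 .
\]
Using $\bar e$ as the perturbation, we obtain $\AR(H)^{1/2}\ge(1-\delta)\Psi^{1/2}-\|\Sigma_r\|^{1/2}/\delta$. This also holds trivially for $\delta\ge1$. Optimizing over $\delta>0$ gives $\Psi^{1/2}-\AR(H)^{1/2}\le2(\Psi\|\Sigma_r\|)^{1/4}$. Multiplying by $\Psi^{1/2}+\AR(H)^{1/2}\le2\Psi^{1/2}$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{pro:CR}}\label{pf:CR}
If $u\sim\normal(0,\Sigma_y)$, then $T=\E[ug^\sT]$ belongs to the compact convex set $\cT=\{T:TT^\sT\preceq\Sigma_y\}$, by a Schur complement. Conversely, each $T\in\cT$ arises from
\begin{equation}\label{eq:uT}
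u_T=Tg+(\Sigma_y-TT^\sT)^{1/2}g',
\end{equation}
with $g'\sim\normal(0,I_m)$ independent of $g$. Both the cost and the loss are nonnegative affine functions of $T\in\cT$:
\begin{align*}
\E\|u-y\|^2&=2\tr\Sigma_y-2\langle T,C\rangle=:k(T),\\
\E\|Hu-x\|^2&=\tr\Sigma_x+\tr(H\Sigma_yH^\sT)-2\langle T,H^\sT B\rangle=:\ell(H,T).
\end{align*}
So $\CR(H)=\max\{\ell(H,T):T\in\cT,\ k(T)\le\eps^2\}$, which is convex in $H$. By the minimax theorem,
\[
\CR(H)=\inf_{\gamma\ge0}\Big\{\gamma\eps^2+\max_{T\in\cT}\big[\ell(H,T)-\gamma k(T)\big]\Big\}.
\]
The inner maximum is nonnegative, since $k(C)=0$. Hence the infimum is attained, and $\gamma\eps^2\le\CR(H)$ at any minimizer. Formula \eqref{eq:CR} follows from $\max_{T\in\cT}\langle T,G\rangle=\|\Sigma_y^{1/2}G\|_*$. \qed

\subsection{Proof of Theorem~\ref{thm:pareto}}\label{pf:pareto}
Put $\eta=\omega^{1/3}$. Constants in $O(\cdot)$ depend only on $L$ and $\eps$. We have $R_*\le L$, and $\CR(H)\le4L$ for $H\in\cH$.

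\subsubsection{Part (i)}
We first reduce to bounded estimators. Let $\Pi$ be the projection onto the ball of radius $\sqrt L$, and let $D=\|x-\Pi x\|$. Since $\E\|x\|\le\sqrt L$, the Poincar\'e inequality gives $\E D^2\le\omega$. For any $p\in\reals^n$,
\[
\|\Pi p-x\|\le\min\{\|p-x\|,2\sqrt L\}+D .
\]
Replacing $f$ by $\Pi\circ f$ therefore increases $\SR$ and $\AR$ by at most $4\sqrt{L\omega}+\omega$. After this replacement, $\|f(u)-x\|^2\le8L+2D^2$ for every $u$.

Let $\cT_\eta=\{T\in\cT:k(T)\le(1-\eta)\eps^2\}$. Fix $T\in\cT_\eta$, and let $u=u_T$ be as in \eqref{eq:uT}. The covariance of the Gaussian vector $u-y$ has norm at most $4\omega$ and trace at most $(1-\eta)\eps^2$. By Chebyshev's inequality, $\prob(\|u-y\|>\eps)\le8\omega/(\eta^2\eps^2)=O(\eta)$. Splitting on this event,
\begin{equation}\label{eq:nearly}
\E\|f(u)-x\|^2\le\AR(f)+O(\eta).
\end{equation}

We have $\E[x\mid u]=H_Tu$ with $H_T=BT^\sT\Sigma_y^{-1}$. This matrix lies in $\cH$, because the covariance of a conditional mean of $x$ is at most $\Sigma_x$. Likewise $\E[x\mid y]=H_Cy$ with $H_C\in\cH$. Since $u$ and $y$ have the same law, for each $\theta\in[0,1]$,
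\[
(1-\theta)\SR(f)+\theta\,\E\|f(u)-x\|^2=\E\big\|f(y)-\big((1-\theta)H_C+\theta H_T\big)y\big\|^2+\text{const},
\]
where the constant does not depend on $f$. The left side is thus minimized over all estimators by a member of $\cH$. Combine this with \eqref{eq:nearly}, maximize over $T\in\cT_\eta$, and apply the minimax theorem:
\[
(1-\theta)\SR(f)+\theta\AR(f)+O(\eta)\ge\min_{H\in\cH}\Big\{(1-\theta)\SR(H)+\theta\max_{T\in\cT_\eta}\ell(H,T)\Big\}.
\]
If $T\in\cT$ and $k(T)\le\eps^2$, then $(1-\eta)T+\eta C\in\cT_\eta$. So the last maximum is at least $(1-\eta)\CR(H)\ge\CR(H)-4L\eta$. We conclude that
\[
\max_{\theta\in[0,1]}\ \min_{H\in\cH}\Big\{(1-\theta)\big[\SR(H)-\SR(f)\big]+\theta\big[\CR(H)-\AR(f)\big]\Big\}\le O(\eta).
\]
A second use of the minimax theorem yields one $H\in\cH$ for which both brackets are at most $O(\eta)$. Finally, Theorem~\ref{thm:main} gives $\AR(f)\ge R_*-O(\sqrt\omega)$.

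\subsubsection{Part (ii)}
Fix $H\in\cH$ and a minimizer $\gamma$ in \eqref{eq:CR}, so that $\gamma\le4L/\eps^2$. We use the quadratic potentials for transport between Gaussian laws \cite{OP82}. For a small $\delta>0$, set
\[
G=\gamma C-H^\sT B,\qquad F=\big(\Sigma_y^{1/2}GG^\sT\Sigma_y^{1/2}+\delta I\big)^{1/2},\qquad\Theta=\Sigma_y^{-1/2}F\,\Sigma_y^{-1/2},
\]
and define the quadratic forms
\[
a(u)=\|Hu\|^2-\gamma\|u\|^2+u^\sT\Theta u,\qquad\phi(g)=\|Bg\|^2-\gamma\|Cg\|^2+g^\sT G^\sT\Theta^{-1}Gg .
\]
Expand the squares and use $2\langle u,Gg\rangle\le u^\sT\Theta u+g^\sT G^\sT\Theta^{-1}Gg$. This gives
\begin{equation}\label{eq:cert2}
\|Hu-Bg\|^2\le\gamma\|u-Cg\|^2+a(u)+\phi(g)\qquad\text{for all }u,g .
\end{equation}

As quadratic forms in $g$, the terms $y^\sT\Theta y$ and $g^\sT G^\sT\Theta^{-1}Gg$ have the same nonzero eigenvalues as $F$ and $F-\delta F^{-1}$, respectively. Since $0\preceq F-\delta F^{-1}\preceq F$, each has mean at most $\tr F$ and variance at most $2\tr F^2$. As $\delta\to0$, we have $\tr F\to\|\Sigma_y^{1/2}G\|_*$ and
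\[
\tr F^2\to\|\Sigma_y^{1/2}G\|_F^2\le2\gamma^2\tr\Sigma_y^2+2\tr(H\Sigma_yH^\sT\Sigma_x)\le2(\gamma^2+1)L\omega .
\]
Each of $\|x\|^2$, $\|y\|^2$ and $\|Hy\|^2$ has variance at most $2L\omega$. In view of \eqref{eq:CR}, we can therefore fix $\delta$ so small that
\begin{equation}\label{eq:moments}
\gamma\eps^2+\E a(y)+\E\phi(g)\le\CR(H)+\omega,\qquad\Var a(y)+\Var\phi(g)=O(\omega).
\end{equation}

Define $f$ by \eqref{eq:switch} with $a_0=\E a(y)+\eta$, and put
\[
X_1=\gamma\eps^2+a_0+\phi(g),\qquad X_2=\gamma_*\eps^2+g^\sT K^+g .
\]
By \eqref{eq:moments}, $\E X_1\le\CR(H)+O(\eta)$ and $\Var X_1=O(\omega)$. Also $\E X_2=R_*$. Since $K\preceq B^\sT B$, we have $\Var X_2\le2\|K^+\|\tr K^+\le2\omega L$.

Let $\|u-y\|\le\eps$. If $a(u)\le a_0$, then $\|f(u)-x\|^2\le X_1$ by \eqref{eq:cert2}. Otherwise $\|f(u)-x\|^2\le X_2$ by \eqref{eq:cert}. Neither bound depends on $u$, so
\begin{align*}
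\AR(f)\le\E\max\{X_1,X_2\}&\le\max\{\E X_1,\E X_2\}+\sqrt{\Var X_1}+\sqrt{\Var X_2}\\
&\le\max\{R_*,\CR(H)\}+O(\eta).
\end{align*}
On clean data, Chebyshev's inequality gives $\prob(a(y)>a_0)=O(\omega/\eta^2)=O(\eta)$. Hence
\begin{align*}
\SR(f)&\le\SR(H)+\E\big[X_2\mathbf 1\{a(y)>a_0\}\big]\\
&\le\SR(H)+R_*\,\prob(a(y)>a_0)+\sqrt{\Var X_2}\le\SR(H)+O(\eta).
\end{align*}
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:denoise}}\label{pf:denoise}
Here $L=1$ and $\omega=1/d$. All four risks are convex in $H$ and invariant under $H\mapsto O^\sT HO$ for orthogonal $O$. Averaging over $O$ replaces $H$ by $hI$, with $h=\tr H/d$, and increases none of them.

Regard random vectors as elements of the Hilbert space with inner product $\E\langle\cdot,\cdot\rangle$. Then $x$ and $y$ are unit vectors at angle $\alpha$, so
\[
\SR(hI)=\sin^2\alpha+(\cos\alpha-h)^2,\qquad\WR(hI)=\big(\SR(hI)^{1/2}+\eps|h|\big)^2 .
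\]
The second identity is the analogue of the regression formula in \cite{MJR21}. It follows from the triangle inequality. For $h>0$, equality holds only when $u-y$ is $\eps$ times the unit vector in the direction of $hy-x$. The Wiener filter has $h=\cos\alpha$ and standard risk $\sin^2\alpha$.

By the Cauchy--Schwarz inequality, $\SR(hI)^{1/2}\ge\sin\alpha\cos\beta_0+(\cos\alpha-h)\sin\beta_0$. Therefore $\WR(hI)\ge\sin^2(\alpha+\beta_0)$, with equality only at
\[
h_*=\cos\alpha-\sin\alpha\tan\beta_0\in(0,\cos\alpha).
\]
Proposition~\ref{pro:W} now gives $R_*=\sin^2(\alpha+\beta_0)$. Note that $\SR(h_*I)=S_{\rm lin}$.

\smallskip\noindent{\bf Linear estimators.} The vector $hy-x$ has the law of $\SR(hI)^{1/2}x$, and $\E\|x\|\le1$. Thus
\[
\AR(hI)=\E(\|hy-x\|+\eps|h|)^2\ge\E\|x\|\cdot\WR(hI),
\]
where $\E\|x\|\to1$. If $\AR(H_d)\to R_*$, it follows that $\tr H_d/d\to h_*$, and so $\liminf\SR(H_d)\ge S_{\rm lin}$. The estimator $h_*I$ attains this value.

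\smallskip\noindent{\bf All estimators.} A covert $u$ is a unit vector at angle at most $\beta$ from $y$, and hence at angle at most $\alpha+\beta$ from $x$. The choice $u=x\cos(\alpha+\beta)+z\sin(\alpha+\beta)$ attains this angle. For $h\ge0$ we obtain
\[
\CR(hI)=\sin^2(\alpha+\beta)+\big(h-\cos(\alpha+\beta)\big)^2 .
\]
Since $\beta<\beta_0<\pi/2-\alpha$, the number $h_1$ is well defined, and it is the largest $h$ with $\CR(hI)\le R_*$.

We claim that $h_*<h_1<\cos\alpha$. The unique $u$ attaining $\WR(h_*I)$ has $\E\langle u-y,y\rangle=-\eps^2$. It therefore has $\E\|u\|^2=1-\eps^2$ and is not covert. As the supremum defining $\CR$ is attained, $\CR(h_*I)<R_*$. On the other hand,
\begin{align*}
\CR(\cos\alpha\cdot I)&=\sin^2\alpha+\eps^2\cos^2\alpha+\eps\sqrt{1-\eps^2/4}\,\sin2\alpha\\
&>(1-\eps^2)\sin^2\alpha+\eps^2\cos^2\alpha+\eps\sqrt{1-\eps^2}\,\sin2\alpha=R_* .
\end{align*}
Convexity of $\CR$ and $h_*<\cos\alpha$ prove the claim. Since $\SR(hI)$ is strictly decreasing for $h\le\cos\alpha$, we get $\sin^2\alpha<S_{\rm all}=\SR(h_1I)<S_{\rm lin}$.

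If $\AR(f_d)\to R_*$, then Theorem~\ref{thm:pareto}(i) and averaging give scalars $h^{(d)}$ with $\CR(h^{(d)}I)\le R_*+o(1)$ and $\SR(h^{(d)}I)\le\SR(f_d)+o(1)$. Hence $\limsup h^{(d)}\le h_1$ and $\liminf\SR(f_d)\ge S_{\rm all}$. Theorem~\ref{thm:pareto}(ii), applied to $h_1I\in\cH$, shows that this value is attained.

Finally, let $\eps\uparrow\cos\alpha$. Then $S_{\rm lin}\to1$ and $h_1-2\cos(\alpha+\beta)\to0$. Because $\beta<\pi/3$, the limit of $h_1$ is at least $2\cos(\alpha+\pi/3)=\cos\alpha-\sqrt3\sin\alpha$. The limit of $S_{\rm all}$ is therefore at most $4\sin^2\alpha$. \qed
\end{document}
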